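\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ptr}{\operatorname{tr}_1}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}
\def\va{{\bf a}}\def\vb{{\bf b}}\def\vd{{\bf d}}\def\ve{{\bf e}}
\def\vf{{\bf f}}\def\vg{{\bf g}}\def\vu{{\bf u}}\def\vv{{\bf v}}
\def\vw{{\bf w}}\def\vx{{\bf x}}\def\vy{{\bf y}}\def\vz{{\bf z}}

\title{\bf Biquadratic Tensors, Matrix Flattenings\\ and Improved Nuclear Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Hu and Zhang proved that the nuclear norm of a real $m\times n\times m\times n$
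biquadratic tensor, $m\le n$, is at most $m$ times the nuclear norm of its symmetric
matrix flattening, and asked whether equality can hold. We show that the factor $m$
may be replaced by $\frac12\sqrt{(m+2)(m+4)}<\frac{m+3}{2}$ in all dimensions, and by
$\frac{m+2}{2}$ once $m$ exceeds an absolute constant, which we do not compute. Hence a
nonzero tensor attaining equality in their bound exists if and only if $m\le2$. For
$n\ge\binom{m}{\lfloor m/2\rfloor}$, we construct a tensor for which the ratio of the two
norms is at least $\frac{m+2}{2}$ when $m$ is even, and at least
$\frac{m+2}{2}-\frac1{2m}$ when $m$ is odd. Thus the best factor that does not depend on
$n$ is exactly $\frac{m+2}{2}$ for all sufficiently large even $m$, and is within
$\frac12$ of $\frac{m+2}{2}$ for every $m$.
\end{abstract}

\section{Introduction}

All tensors and matrices below are real, and $m\le n$ are positive integers.

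\begin{definition}
A tensor $\A=(a_{i_1j_1i_2j_2})\in\R^{m\times n\times m\times n}$ is biquadratic if its
entries are unchanged when $i_1$ and $i_2$ are exchanged, and also when $j_1$ and $j_2$ are
exchanged. These tensors form the space $BQ(m,n)$. The flattening $M(\A)$ is the symmetric
$mn\times mn$ matrix with row index $(i_1,j_1)$ and column index $(i_2,j_2)$.
\end{definition}

The spectral norm $\|\A\|_S$ is the largest inner product of $\A$ with an outer product of
four unit vectors. The nuclear norm $\|\A\|_*$ is its dual norm. We use the same symbols for
the spectral and nuclear norms of matrices.

Biquadratic tensors describe the strong ellipticity condition in elasticity \cite{QDH09},
and the tensor nuclear norm is a basic tool in tensor completion \cite{YZ16}. Since this norm
is NP-hard to compute \cite{FL18}, one wants to estimate it by nuclear norms of matrices.
Hu \cite{Hu15} gave such estimates for general tensors, using the flattenings along one mode.
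For $\A\in BQ(m,n)$, Qi, Hu and Zhang \cite[Theorem 5.2]{QHZ19} proved
\begin{equation}\label{old}
\|M(\A)\|_*\le\|\A\|_*\le m\,\|M(\A)\|_* .
\end{equation}
They showed that diagonal tensors give equality on the left, and asked about equality on the
right. We know of no published improvement of the factor $m$. Let
$$c(m,n):=\max\left\{\|\A\|_*:\ \A\in BQ(m,n),\ \|M(\A)\|_*\le1\right\}$$
be the best factor. Our main result is as follows.

\begin{theorem}\label{main}
Suppose that $m\le n$.
\begin{enumerate}
\item[(a)] We always have $c(m,n)\le\frac12\sqrt{(m+2)(m+4)}<\frac{m+3}2$.
\item[(b)] There is an absolute constant $m_0$ such that $c(m,n)\le\frac{m+2}2$ whenever
$m\ge m_0$.
\item[(c)] If $n\ge\binom m{\lfloor m/2\rfloor}$, then
$c(m,n)\ge1+\frac2m\left\lfloor\frac{m^2}4\right\rfloor$.
\end{enumerate}
In particular, $c(m,n)=\frac{m+2}2$ if $m\ge m_0$ is even and $n\ge\binom m{m/2}$.
\end{theorem}

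Two ingredients come from work on other norm inequalities. Creation operators on exterior
powers, which we use for (c), were used by Haagerup and Itoh \cite{HI95} to show that the
constant in the noncommutative Grothendieck inequality is sharp. Matrix moment estimates
combined with Bessel's inequality, as in our Section 3, appear in the work of Haagerup and
Musat \cite{HM07} on Khintchine inequalities. Recently, Li and Shi \cite{LS26} used both
ideas to find the best universal constant between the trace norm of a bipartite operator and
the injective tensor norm of the two trace norms. The norm $\|\A\|_*$ is instead the
projective tensor norm, and our upper bounds depend on the partial symmetry of $\A$.

In Section 2, we write biquadratic tensors as block matrices and prove (c). In Section 3, we
compute some moments of a biquadratic tensor. In Section 4, we assume that (a) or (b) fails
and derive an identity and an inequality for an extremal pair of tensors. In Section 5, we
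show that these contradict each other, and answer the question of \cite{QHZ19}. Section 6
lists what remains open.

Tensors are written in calligraphic letters, matrices in capitals, and vectors in bold. The
symbols $\ip\cdot\cdot$ and $\|\cdot\|$ are the Euclidean or Frobenius inner product and
norm, and $X\succeq0$ means that $X$ is symmetric and positive semi-definite. A term $O(t)$
is bounded in absolute value by $t$ times an absolute constant. In particular, it vanishes
when $t=0$.

\section{Block Matrices and a Lower Bound}

We regard $X\in\R^{mn\times mn}$ as an $m\times m$ array of blocks
$X_{ij}\in\R^{n\times n}$. Its partial transpose and partial trace are
$$X^\Gamma:=(X_{ji}),\qquad \ptr X:=\sum_{i=1}^mX_{ii}.$$
Note that $\ip{X^\Gamma}Y=\ip X{Y^\Gamma}$. When an $n\times n$ matrix $T$ is combined with
block matrices, it stands for $I_m\otimes T$.

We write $A=M(\A)$ and $B=M(\B)$. A matrix $A$ is the flattening of a biquadratic tensor
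exactly when $A=A^\top=A^\Gamma$. For $\vx\in\R^m$, put $B(\vx):=\sum_{i,j}x_ix_jB_{ij}$.
Theorems 2.1 and 2.2 of \cite{QHZ19} say that, for $\A,\B\in BQ(m,n)$,
\begin{equation}\label{dual}
\|\B\|_S=\max_{\|\vx\|=1}\|B(\vx)\|_S,\qquad
\|\A\|_*=\max\left\{\ip\A{\B'}:\ \B'\in BQ(m,n),\ \|\B'\|_S\le1\right\}.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{main}(c).}
Let $k=\lfloor m/2\rfloor$. Adding zero entries changes neither nuclear norm, so we may take
$n=\binom mk$ and identify $\R^n$ with the exterior power $\Lambda^k(\R^m)$. On the exterior
algebra, let $L_i$ be exterior multiplication by the $i$th coordinate vector. Then
$$L_iL_j+L_jL_i=0,\qquad L_i^\top L_j+L_jL_i^\top=\delta_{ij}I.$$
On $\Lambda^p(\R^m)$ we have $\sum_iL_iL_i^\top=pI$ and $\sum_iL_i^\top L_i=(m-p)I$.

Define block matrices $X,Y\succeq0$ by restricting $X_{ij}=L_iL_j^\top$ and
$Y_{ij}=L_i^\top L_j$ to $\Lambda^k(\R^m)$. The relations above give
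$$XY=0,\quad X^2=(m-k+1)X,\quad Y^2=(k+1)Y,\quad
\operatorname{tr}X=kn,\quad\operatorname{tr}Y=(m-k)n.$$
Let $A=X-Y$. Then
$$\|A\|_*=mn,\qquad \|A\|^2=\big(m+2k(m-k)\big)n.$$
Since $A_{ij}=L_iL_j^\top+L_jL_i^\top-\delta_{ij}I$, the matrix $A$ is the flattening of some
$\A\in BQ(m,n)$. For a unit vector $\vx$, let $L=\sum_ix_iL_i$. As $L^2=0$ and
$L^\top L+LL^\top=I$, the matrix $LL^\top$ is an orthogonal projection. Hence
$A(\vx)=2LL^\top-I$ is orthogonal, and $\|\A\|_S=1$. By (\ref{dual}),
$\|\A\|_*\ge\|A\|^2$. So $c(m,n)\ge1+2k(m-k)/m$, which is (c).
\qed

\section{Moments of a Biquadratic Tensor}

We prove (a) and (b) together. Fix $\lambda$ in one of two ways:
$$\text{Case (a): }\lambda=\sqrt{(m+2)(m+4)};\qquad\text{Case (b): }\lambda=m+2.$$
Put
$$h=\frac{(m+2)(m+4)}{\lambda^2}-1,\quad c_1=\frac m\lambda,\quad
c_2=\frac{m(m+2)}{\lambda^2},\quad c_3=(1+h)c_1,\quad\epsilon=c_3-c_2.$$
In Case (a), we have $\epsilon=m(\lambda-m-2)/\lambda^2$ and $m+2\le\lambda\le m+3$. Hence
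\begin{equation}\label{ca}
h=0,\qquad c_3=c_1<1,\qquad0\le3\epsilon\le1-c_1.
\end{equation}
In Case (b),
\begin{equation}\label{cb}
h=\tfrac2{m+2}\le\tfrac23,\qquad c_1=c_2=1-h,\qquad c_3=1-h^2,\qquad0\le\epsilon\le h.
\end{equation}

Let $\B\in BQ(m,n)$ with $\|\B\|_S\le1$. Let $\vx$ be uniformly distributed on the unit
sphere of $\R^m$, and put $F_k=\E\,B(\vx)^k$. Define
$$D=\tfrac2\lambda B,\quad C=\tfrac12\ptr D,\quad P=D+C,\quad R=\tfrac12\ptr(D^2),\quad
H=\ptr(D^3)+\tfrac12\ptr(DCD).$$
For symmetric $T\in\R^{n\times n}$, define
$$G(T)=(DTD)^\Gamma+\tfrac12\ptr(DTD),\qquad W(T)=\frac{G(T)-hPTP}{1+h}.$$
Finally, put $W=W(I)$ and $N=I-P^2-W$. Then
\begin{equation}\label{GI}
(D^2)^\Gamma+R=G(I)=W+h(I-N).
\end{equation}

The first lemma is a standard fact about partial transposes.

\begin{lemma}\label{pt}
If $K\succeq0$ is a block matrix, then $\ptr K\pm K^\Gamma\succeq0$.
\end{lemma}
{\bf Proof} We may assume that $K_{ij}=\va_i\va_j^\top$. For
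$\vb=(\vb_1,\dots,\vb_m)\in\R^{mn}$, put $t_{ij}=\vb_i^\top\va_j$. Then
$\vb^\top(\ptr K\pm K^\Gamma)\vb=\frac12\sum_{i,j}(t_{ij}\pm t_{ji})^2$.
\qed

\begin{lemma}\label{mom}
The following statements hold.
\begin{enumerate}
\item[(i)] $C=c_1F_1$, \ $R=c_2F_2-C^2$ \ and \ $H=c_3F_3+C^3-c_2(CF_2+F_2C)$.
\item[(ii)] $\|C\|_S\le c_1$, \ $\|P\|_S\le\|\B\|_S$ \ and \ $0\preceq R\preceq I$.
\item[(iii)] $N\succeq0$, \ $W\preceq3R$, \ and \ $W(T)\succeq0$ whenever $T\succeq0$.
\end{enumerate}
\end{lemma}
{\bf Proof} Let $\vg$ be a standard Gaussian vector in $\R^m$, and let
$\tilde B=B(\vg)/\lambda=\frac12\sum_{i,j}g_ig_jD_{ij}$. The expectation of a product of
coordinates of $\vg$ is a sum over pairings. Using $D_{ij}=D_{ji}$, we get
$$\E\tilde B=C,\qquad\E\tilde B^2=C^2+R,\qquad\E\tilde B^3=C^3+CR+RC+H,$$
$$\E\big[\vg\vg^\top\otimes\tilde B\big]=P,\qquad
\E\big[\vg\vg^\top\otimes\tilde BT\tilde B\big]=PTP+G(T).$$
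In the third formula, one pairing gives $C^3$, two give each of $CR$, $RC$ and
$\frac12\ptr(DCD)$, and eight give $\ptr(D^3)$. In the last, one gives $CTC$, two give each of
$CTD$, $DTC$ and $\frac12\ptr(DTD)$, and four give each of $DTD$ and $(DTD)^\Gamma$.

We may write $\vg=\|\vg\|\vx$ with $\|\vg\|$ independent of $\vx$. The first three moments of
$\|\vg\|^2$ are $m$, $m(m+2)$ and $m(m+2)(m+4)$. Thus $\E\tilde B^k=c_kF_k$ for $k=1,2,3$.
This gives (i), and the bounds on $C$ and $R$ in (ii).

Let $J$ map $(\va_1,\dots,\va_m)\in\R^{mn}$ to the function $\sqrt m\sum_ix_i\va_i$. It is an
isometry into the space of square integrable $\R^n$-valued functions on the sphere. Let $U$
be multiplication by $B(\vx)$ on this space. The last two Gaussian formulas become
$$P=\tfrac{m+2}\lambda J^*UJ,\qquad W(T)=J^*UTUJ-PTP.$$
Hence $\|P\|_S\le\|\B\|_S$ and $N=I-J^*U^2J\succeq0$. Suppose that $T\succeq0$. Since $T$
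commutes with the projection $JJ^*$, we have
$$J^*UTUJ\succeq(J^*UJ)\,T\,(J^*UJ)\succeq PTP,$$
so $W(T)\succeq0$. Finally, $W\preceq(1+h)W+hP^2=(D^2)^\Gamma+R\preceq3R$ by Lemma \ref{pt}.
\qed

\section{Extremal Pairs of Biquadratic Tensors}

Throughout this section, we assume that $c(m,n)>\lambda/2$.

Choose $\A,\B\in BQ(m,n)$ maximizing $\ip AB$ subject to $\|A\|_*\le1$ and $\|\B\|_S\le1$.
By (\ref{dual}), the maximum is $c(m,n)$. Multiply $\B$ by $\lambda/(2c(m,n))$, and use the
notation of Section 3 for the new $\B$. Then $\|P\|_S\le\|\B\|_S<1$, and
\begin{equation}\label{ext}
\ip AD=\|A\|_*=1,\qquad\ip{M(\A')}D\le\|M(\A')\|_*\quad\text{for all }\A'\in BQ(m,n).
\end{equation}

An eigenvalue decomposition gives $A=VSV^\top$, where $V\in\R^{mn\times mn}$, $\|V\|=1$, and
$S$ is diagonal with diagonal entries $\pm1$. We now treat $\R^{mn\times mn}$ as a Euclidean
space and write its elements in bold, with $\vv:=V$. A symmetric block matrix $X$ acts on this
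space by left multiplication, and also by
$$\bar X\vu:=X\vu S.$$
The operator $\bar X$ is self-adjoint with norm $\|X\|_S$. Moreover,
$$\bar X^2=X^2,\qquad\ip\vv{X\vv}=\ip{VV^\top}X,\qquad\ip\vv{\bar X\vv}=\ip AX.$$
Vectors of the form $T\vv$ with $T\in\R^{n\times n}$ are called \emph{even}, and vectors of
the form $T\vv S$ are called \emph{odd}. Here $T$ need not be symmetric. Note that $\bar C$
maps odd vectors to even vectors. Define
$$\vf=\bar C\vv,\qquad\vd=(I-\bar P)\vv,\qquad\ve=(I-\bar D)\vv=\vd+\vf,$$
$$\ell=\ip\vv\vd,\qquad\omega=\ip\vv{(I-P^2)\vv},\qquad\gamma=\ip\ve{(I-\bar C)\ve}.$$
Then $\vf$ is odd and $\ell\ge1-\|P\|_S>0$. By (\ref{ext}), $\ip\vv\ve=0$. Therefore
\begin{equation}\label{ell}
\ip\vv\vf=-\ell,\qquad2\ell=\|\ve-\vf\|^2+\omega,
\end{equation}
where the second formula comes from $2(I-\bar P)=(I-\bar P)^2+(I-P^2)$.

\begin{lemma}\label{id}
The vector $\ve$ is orthogonal to every even vector. For every odd vector $\vw$,
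\begin{equation}\label{odd}
\ip\vw{((1-h)I+R)\vv}=\ip\vw{(W-hN)\vv}+\ip\vw{(I+\bar P)\ve}.
\end{equation}
\end{lemma}
{\bf Proof} For $T\in\R^{n\times n}$ and $t\in\R$, the matrix $(I+tT)A(I+tT)^\top$ is the
flattening of a biquadratic tensor. Its nuclear norm is at most $\|\vv+tT\vv\|^2$. By
(\ref{ext}),
$$\ip{\vv+tT\vv}{(I-\bar D)(\vv+tT\vv)}\ge0,$$
with equality at $t=0$. Differentiating at $t=0$ gives $\ip{T\vv}\ve=0$.

Now let $\vw=T\vv S$ and $Z=D^2-(D^2)^\Gamma$. Since $(TA)^\Gamma=TA$ and $Z^\Gamma=-Z$, we
have $\ip\vw{Z\vv}=\ip{TA}Z=0$. By (\ref{GI}), $Z=D^2+R-W-h(I-N)$. Also,
$$D^2\vv=\vv-(I+\bar D)\ve=\vv-(I+\bar P)\ve+\bar C\ve,$$
and $\ip\vw{\bar C\ve}=0$ because $\bar C\vw$ is even. Substitution gives (\ref{odd}).
\qed

\begin{corollary}\label{size}
We have $\vf\ne{\bf0}$. The numbers $\ell$, $\omega$, $\gamma$, $\|\vd\|^2$ and $\|\ve\|^2$
are all $O(\|\vf\|^2)$, and $\ip\vw\vv=O(\|\vw\|\|\vf\|)$ for every odd $\vw$.
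\end{corollary}
{\bf Proof} Since $\ell>0$, (\ref{ell}) shows that $\vf\ne{\bf0}$. As $W$ and $N$ lie between
$0$ and $I-P^2$, both $\|W\vv\|^2$ and $\|N\vv\|^2$ are at most $\omega\le2\ell$. Also,
$\|\ve\|\le\sqrt{2\ell}+\|\vf\|$ and $(1-h)I+R\succeq\frac13I$. Applying (\ref{odd}) to the odd
vector $((1-h)I+R)^{-1}\vw$, we get
$$\ip\vw\vv=O\big(\|\vw\|(\sqrt\ell+\|\vf\|)\big).$$
The choice $\vw=\vf$ gives $\ell=O(\|\vf\|^2)$. The other claims follow.
\qed

The next lemma is the main estimate. It compares the third moment of $D$ with the third moment
of $B(\vx)$.

\begin{lemma}\label{cubic}
We have
$$\tfrac12\|\vf\|^2+\tfrac54\gamma\le\tfrac32\omega+O(h\|\vf\|^2).$$
\end{lemma}
{\bf Proof} \emph{Step 1: a cubic inequality.}
Let $A_\pm=\frac12V(I\pm S)V^\top$ and $K_\pm=D(I\mp P)D$. These four matrices are positive
semi-definite. By Lemma \ref{pt}, $\ip{A_\pm}{K_\pm^\Gamma+\ptr K_\pm}\ge0$. Adding the two
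inequalities, and using $DPD=D^3+DCD$ and $A^\Gamma=A$, we obtain
$$\ip{VV^\top}{G(I)+R}\ge\ip A{(DPD)^\Gamma+\ptr(DPD)}=\ip A{D^3+G(C)+H}.$$
The identity $t^3=3t-2+(1-t)^2(2+t)$ gives
$$\ip A{D^3}=1+\ip\ve{(2I+\bar D)\ve}=1+\ip\ve{(I+\bar P)\ve}+\gamma\ge1+\gamma.$$
Hence
\begin{equation}\label{st}
1+\gamma\le\sigma+\tau,\qquad\sigma:=\ip\vv{G(I)\vv}-\ip A{G(C)},\qquad
\tau:=\ip\vv{R\vv}-\ip AH.
\end{equation}

Since $G(T)=(1+h)W(T)+hPTP$, we have
$$\sigma=(1+h)\big(\ip\vv{W\vv}-\ip A{W(C)}\big)+h\ip{\vv-\vd}{(I-\bar C)(\vv-\vd)}.$$
By Lemma \ref{mom}, $-c_1W\preceq W(C)\preceq c_1W$. So the expression multiplying $1+h$ is at
most $(1+c_1)\omega$. The last inner product equals
$1-\ell+2\ip\vd\vf+\ip\vd{(I-\bar C)\vd}$. By Corollary \ref{size},
\begin{equation}\label{sig}
\sigma\le(1+c_1)\omega+h+O(h\|\vf\|^2).
\end{equation}

\emph{Step 2: an estimate of $\tau$.}
Put $Q=I-F_2$, so that $0\preceq Q\preceq I$. By Lemma \ref{mom}(i),
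$$\tau=c_2\ip{\vv+2\vf}{F_2\vv}-\ip\vf{(I+\bar C)\vf}-c_3\ip A{F_3}.$$
Using (\ref{ell}) and $c_3F_1=(1+h)C$, we rewrite this as
\begin{equation}\label{tau1}
\tau=c_2(1-2\ell)+(1+h)\ell-\ip\vf{(I+\bar C)\vf}-c_2\ip{\vv+2\vf}{Q\vv}+c_3\ip A{F_1-F_3}.
\end{equation}
Let
$$s=\frac1{2(1+\epsilon)},\qquad\vu=\vf-s\ve.$$
For a unit vector $\vx$, the operator $I+\overline{B(\vx)}$ is positive semi-definite.
Evaluate its quadratic form at $(I-\overline{B(\vx)})\vv+\vu$ and average over $\vx$. This gives
$$\ip A{F_1-F_3}\le\ip{\vv+2\vu}{Q\vv}+\ip\vu{(I+\bar F_1)\vu}.$$
Since $Q\vv$ is even, $\ip\vu{Q\vv}=\ip\vf{Q\vv}$. Thus
\begin{equation}\label{tau2}
\begin{aligned}
\tau\le{}&c_2(1-2\ell)+c_3\|\vu\|^2+\epsilon\ip{\vv+2\vu}{Q\vv}\\
&+(1+h)\big(\ell+\ip\vu{\bar C\vu}\big)-\ip\vf{(I+\bar C)\vf}.
\end{aligned}
\end{equation}
We claim that, in both cases,
\begin{equation}\label{tau3}
\tau\le1-h-\ell+(1+\epsilon)\|\vu\|^2+\ip\vu{\bar C\vu}-\ip\vf{(I+\bar C)\vf}+O(h\|\vf\|^2).
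\end{equation}

In Case (a), we use
$$\ip{\vv+2\vu}{Q\vv}\le\ip{\vv+\vu}{Q(\vv+\vu)}\le\|\vv+\vu\|^2=1-2\ell+\|\vu\|^2.$$
The three terms on the right in the first line of (\ref{tau2}) then add up to at most
$$c_3\|\vv+\vu\|^2+\epsilon\|\vu\|^2\le1-2\ell+(1+\epsilon)\|\vu\|^2.$$
Since $h=0$, this proves (\ref{tau3}).

In Case (b), put $\nu=\ip\vv{Q\vv}$. Then $\|Q\vv\|^2\le\nu$, and
$$\|(F_1-F_3)\vv\|^2\le\E\,\big\|B(\vx)(I-B(\vx)^2)\vv\big\|^2\le\nu.$$
Corollary \ref{size}, applied to the odd vector $(F_1-F_3)\vv S$, gives
$\ip A{F_1-F_3}=O(\|\vf\|\sqrt\nu)$. Insert (\ref{sig}) and (\ref{tau1}) into
$1\le\sigma+\tau$. As $c_2=1-h$, the constant terms cancel, and
$$c_2\nu\le O(\|\vf\|^2)+O(\|\vf\|\sqrt\nu).$$
Since $c_2\ge\frac13$, we get $\nu=O(\|\vf\|^2)$, and therefore
$\ip{\vv+2\vu}{Q\vv}=O(\|\vf\|^2)$. Now (\ref{tau3}) follows from (\ref{tau2}), (\ref{cb}) and
Corollary \ref{size}.

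\emph{Step 3: collecting terms.}
By (\ref{ell}) and the choice of $s$,
$$(1+\epsilon)\|\vu\|^2-\ell=\left(\tfrac12+\epsilon\right)\|\vf\|^2
+\left((1+\epsilon)s^2-\tfrac12\right)\|\ve\|^2-\tfrac12\omega.$$
Since $\bar C\vf$ is even,
$$\ip\vu{\bar C\vu}=\ip\vf{\bar C\vf}+s^2(\|\ve\|^2-\gamma).$$
The total coefficient of $\|\ve\|^2$ in (\ref{tau3}) is therefore
$(2+\epsilon)s^2-\frac12\le0$. Combining (\ref{st}), (\ref{sig}) and (\ref{tau3}), we obtain
$$\left(\tfrac12-\epsilon\right)\|\vf\|^2+(1+s^2)\gamma\le
\left(\tfrac12+c_1\right)\omega+O(h\|\vf\|^2).$$
As $\gamma\ge0$ and $s^2\ge\frac14(1-2\epsilon)$, the left side is at least
$(1-2\epsilon)(\frac12\|\vf\|^2+\frac54\gamma)$. In Case (a), (\ref{ca}) gives
$\frac12+c_1\le\frac32(1-2\epsilon)$, and we divide by $1-2\epsilon>0$. In Case (b), the lemma
follows from $c_1\le1$, $\epsilon\le h$ and Corollary \ref{size}.
\qed

\section{Upper Bounds of the Nuclear Norm}

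We need one more lemma. It does not involve tensors, and no commutativity is assumed in it.

\begin{lemma}\label{sos}
Let $\Pi$ and $W$ be self-adjoint operators on a Euclidean space, with
$0\preceq W\preceq I-\Pi^2$. For arbitrary vectors $\vv,\vw,\vf$, put $\ve=(I-\Pi)\vv+\vf$,
$\vz=\frac52\vf-2\vw$, and
\begin{align*}
\alpha_1&=\ip\vv{(I-\Pi)\vv}+\ip\vw{W\vv}+\ip\vw{(I+\Pi)\ve},\\
\alpha_2&=\tfrac12\|\vf\|^2+\ip\ve\vz-\tfrac25\|\vz\|^2-\tfrac32\ip\vv{(I-\Pi^2)\vv},\\
\alpha_3&=\ip{2\vw-\vf}{W(2\vw-\vf)}-3\ip{2\vw-\vf}{\vf-\vw}.
\end{align*}
Then
$$\alpha:=\alpha_1+\tfrac1{10}\alpha_2+\tfrac14\alpha_3\ge\tfrac1{200}\|\vf\|^2.$$
\end{lemma}
{\bf Proof} Let $q$ be a quadratic form in scalar variables $v,w,f$, and let $X$ be
self-adjoint. Denote by $q[X]$ the number obtained by replacing each monomial, such as $vw$,
by the corresponding inner product, such as $\ip\vv{X\vw}$. If $q$ is nonnegative and
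$X\succeq0$, then $q[X]\ge0$, because $q$ is a sum of squares of linear forms. All decimals
below are exact.

Put $\Pi_\pm=I\pm\Pi$ and $z=2.5f-2w$. Expanding the definitions gives
$$\alpha=q_-[\Pi_-]+q_+[\Pi_+]+(vw-0.15v^2)[\Pi_-\Pi_+]+\big(vw+0.25(2w-f)^2\big)[W],$$
where
$$q_0=0.67w^2-1.025wf+0.4f^2,\qquad q_-=v^2+0.1vz+q_0,\qquad q_+=wf+q_0.$$
Let $a=v+0.05z$ and $b=0.7w+0.3f$, and let $\va,\vb$ be the corresponding vectors. Since
$2\Pi_\pm=\Pi_\pm^2+\Pi_-\Pi_+$, we have
\begin{equation}\label{cert}
\alpha=\tfrac12\|\Pi_-\va+\Pi_+\vb\|^2+\tfrac12q_1[\Pi_-^2]+\tfrac12q_2[\Pi_+^2]
+q_3[I-\Pi^2-W]+q_4[W],
\end{equation}
where
\begin{gather*}
q_1=q_--a^2,\qquad q_2=q_+-b^2,\\
q_3=\tfrac12(q_-+q_+)-ab+vw-0.15v^2,\qquad q_4=q_3+vw+0.25(2w-f)^2.
\end{gather*}
Explicitly,
\begin{align*}
q_1&=0.66w^2-wf+0.384375f^2,\\
q_2&=0.18w^2-0.445wf+0.31f^2,\\
1.4\,q_3&=(0.7v+0.2w-0.175f)^2+0.996w^2-0.7455wf+0.476875f^2,\\
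1.4\,q_4&=(0.7v+1.2w-0.175f)^2+0.996w^2-1.7955wf+0.826875f^2.
\end{align*}
The forms $q_3$ and $q_4$ are nonnegative, because
$$0.7455^2<1<4(0.996)(0.476875),\qquad1.7955^2<3.25<4(0.996)(0.826875).$$
Minimizing over $w$ gives
$$q_1\ge\left(0.384375-\tfrac1{2.64}\right)f^2\ge\tfrac1{200}f^2,\qquad
q_2\ge\left(0.31-\tfrac{0.445^2}{0.72}\right)f^2\ge\tfrac1{200}f^2.$$
Since $\frac12(\Pi_-^2+\Pi_+^2)=I+\Pi^2\succeq I$, the lemma follows from (\ref{cert}).
\qed

\noindent
{\bf Proof of Theorem \ref{main}(a) and (b).}
Suppose that $c(m,n)>\lambda/2$, and use the notation of Section 4. By Lemma \ref{mom}(iii),
we may apply Lemma \ref{sos} with $\Pi=\bar P$, with $W$, $\vv$ and $\vf$ as in Section 4, and
with
$$\vw=(I+R)^{-1}\vf.$$
The vectors $\vw$ and $\vz$ are odd, and $\|\vw\|\le\|\vf\|$. We bound $\alpha_1$, $\alpha_2$
and $\alpha_3$ from above.

First, $\ip\vw{(I+R)\vv}=-\ell$ by (\ref{ell}). So (\ref{odd}) and Corollary \ref{size} give
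$$\alpha_1=h\ip\vw{N\vv}-h\ip\vw\vv=O(h\|\vf\|^2).$$

Second, $\bar C\vz$ is even and $0\preceq I-\bar C\preceq2I$. Hence
$$0\le\ip{\ve-\tfrac25\vz}{(I-\bar C)(\ve-\tfrac25\vz)}
\le\gamma-\tfrac45\ip\ve\vz+\tfrac8{25}\|\vz\|^2.$$
Thus $\ip\ve\vz-\frac25\|\vz\|^2\le\frac54\gamma$, and Lemma \ref{cubic} gives
$\alpha_2\le O(h\|\vf\|^2)$.

Third, $2\vw-\vf=(I-R)\vw$ and $\vf-\vw=R\vw$. Since $W\preceq3R$ and $0\preceq R\preceq I$,
$$\alpha_3\le3\ip\vw{R(I-R)^2\vw}-3\ip\vw{R(I-R)\vw}\le0.$$

By Lemma \ref{sos}, there is an absolute constant $\kappa$ such that
$$\tfrac1{200}\|\vf\|^2\le\kappa h\|\vf\|^2.$$
But $\vf\ne{\bf0}$ by Corollary \ref{size}. In Case (a), $h=0$ and we have a contradiction for
every $m$. In Case (b), $h=2/(m+2)$ and we have a contradiction whenever $m+2>400\kappa$. This
proves (a) and (b).
\qed

We can now answer the question of \cite{QHZ19}.

\begin{corollary}
A nonzero $\A\in BQ(m,n)$ with $\|\A\|_*=m\|M(\A)\|_*$ exists if and only if $m\le2$.
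\end{corollary}
{\bf Proof} For $m=1,2$, Theorem \ref{main}(c) and (\ref{old}) give $c(m,n)=m$. For $m\ge3$,
we have $(m+2)(m+4)<4m^2$, so $c(m,n)<m$ by Theorem \ref{main}(a).
\qed

Theorem \ref{main} also has a dual form, which estimates the spectral norm by a semidefinite
program.

\begin{corollary}
For $\B\in BQ(m,n)$, let $\mu(\B)$ be the minimum of $\|M(\B)+Z\|_S$ over all symmetric block
matrices $Z$ with $Z^\Gamma=-Z$. Then
$$\|\B\|_S\le\mu(\B)\le c(m,n)\|\B\|_S\le\tfrac{m+3}2\|\B\|_S,$$
and $c(m,n)$ is the best factor in the middle inequality.
\end{corollary}
{\bf Proof} Among symmetric matrices, these $Z$ form the orthogonal complement of the
flattenings of biquadratic tensors. By duality,
$$\mu(\B)=\max\{\ip\A\B:\ \A\in BQ(m,n),\ \|M(\A)\|_*\le1\}.$$
The conclusions follow from (\ref{old}), (\ref{dual}) and Theorem \ref{main}(a).
\qed

\section{Final Remarks}

Theorem \ref{main} gives $\sup_nc(m,n)$ exactly for even $m\ge m_0$, within $1/(2m)$ for odd
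$m\ge m_0$, and within $1/2$ of $(m+2)/2$ for every $m$. We have not computed $m_0$, and we have
not proved the bound $(m+2)/2$ for $3\le m<m_0$. It is natural to ask whether the lower bound in
Theorem \ref{main}(c) is the exact value for every $m$. For $m=n=3$, our results give
$7/3\le c(3,3)\le\sqrt{35}/2$.

The upper bounds hold for all $n\ge m$, but the example in Section 2 needs $n$ to be
exponentially large in $m$. We make no claim of sharpness for smaller $n$. In particular, the
growth of $c(m,m)$ is not determined here.

\end{document}
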